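# NO LEAVING RULE PREVENTS STALLING IN THE NETWORK SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

When the choice of entering variable is unrestricted, no rule for choosing the leaving variable gives a polynomial bound on consecutive degenerate pivots. On a transshipment problem with $m$ vertices and $O(m^3\log m)$ edges, one entering rule forces at least $m^{\log_2m-2}$ such pivots, however ties are broken. A bound of the same type holds for assignment problems. For general linear programs with $m$ rows and $n$ columns, $\binom nm^{1-\epsilon}$ such pivots can be forced, which is nearly the most possible. In these examples the stalled solution is not optimal. In contrast, Cunningham's leaving rule combined with round-robin, block-search or least-entered pricing is shown to be strongly polynomial for the assignment problem.

## 1. Introduction

Let $A$ be an $m\times n$ matrix, and consider the linear programs

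$$\min\ cx\quad\text{subject to}\quad Ax=b,\quad x\ge 0,\tag{1}$$

$$\min\ cx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u.\tag{2}$$

When $A$ is the incidence matrix of a loopless directed graph $G=(V,E)$, these are the transshipment and minimum cost flow problems. An iteration of the simplex method involves two choices. An *entering rule* picks an eligible nonbasic variable, that is, one whose reduced cost has the improving sign. A *leaving rule* picks one of the variables that tie in the ratio test. A pivot is *degenerate* if it does not change $x$, and the method *stalls* if it makes superpolynomially many degenerate pivots in succession.

Cunningham [4] prevents cycling in network problems by a leaving rule which maintains strongly feasible bases. A virtue of this rule is that it can be used with any entering rule. For the maximum flow problem it also allows at most $m-2$ consecutive degenerate pivots, and [4] remarks on the lack of such a bound for other network problems. Cunningham [5] later showed that his rule admits stalling, and removed the stalling by restricting the entering rule.

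Later polynomial bounds also prescribe the entering variable. This is true of the results for networks [1, 10, 14, 15] and of those for general linear programs [3, 13]. The lower bounds in [2, 5, 7, 8] concern particular rules or restricted classes of rules. None of these works decides whether some better leaving rule could prevent stalling, as Cunningham's prevents cycling, for all entering rules at once.

Our main purpose is to show that no such rule exists, even for the transshipment problem (Theorem 1) or the assignment problem (Theorem 2). The leaving rule may know the whole problem, remember the past, use random choices and spend unlimited time. For general linear programs we show that no leaving rule does much better in the worst case than to avoid repeating a basis (Theorem 3). The entering rules in these proofs are designed for the purpose, and the solution at which they stall is not optimal.

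Some condition on the entering rule is therefore necessary. In Section 6 we show that a weak one is enough for a polynomial bound on the *entire* run, provided that flows are integral and polynomially bounded: every edge should be examined regularly. This covers the round-robin rule [5], block search [11] and Zadeh's rule [16]. The first and last of these are exponential on general linear programs [2, 7]. The closest earlier result is Orlin's bound for Dantzig's rule with strongly feasible bases [14].

## 2. Preliminaries

We assume that $A$ has full row rank. For a connected graph this is arranged by deleting the row of a root vertex $r$. Column $j$ is written $a_j$. A basis $B$ has a *dual vector* $y$, defined by $ya_j=c_j$ for $j\in B$, and reduced costs $\bar c_j=c_j-ya_j$.

In a graph, an edge $j$ has tail $t(j)$ and head $h(j)$, and the bases are the spanning trees. The dual vector consists of the *node numbers* $\pi_v$, with $\pi_r=0$, and
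$$\bar c_j=c_j+\pi_{t(j)}-\pi_{h(j)}.$$

Two columns $j,j'$ are *mates* if $a_{j'}=-a_j$ and $c_{j'}=-c_j$. Replacing a basic column by its mate does not change the dual vector. Mates allow the entering rule to overrule the leaving rule, in the following sense.

**Proposition 1.** *Let $B$ be a feasible basis of* (1)*, with basic solution $x$ and dual vector $y$, in which every basic column of value zero has a mate. Let $f\in B$ have $x_f=0$, and define $w$ by $wa_f=1$ and $wa_j=0$ for $j\in B-\{f\}$. Let $\tau>0$, and let $e$ be a column which has a mate and satisfies*
$$wa_e\ne0,\qquad (y-\tau w)a_e=c_e.$$
*Then, whatever the leaving rule does, the entering rule can force a nonempty sequence of degenerate pivots ending at the basis $(B-\{f\})\cup\{e\}$, up to replacement of columns by their mates. The new dual vector is $y-\tau w$.*

**Proof.** Replacing $e$ by its mate if necessary, assume that $wa_e>0$. Then $\bar c_e=-\tau wa_e<0$, so $e$ is eligible. Write $a_e=\sum_{j\in B}\alpha_ja_j$, and let
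$$F=\{j\in B:\alpha_j>0,\ x_j=0\}.$$
Since $\alpha_f=wa_e>0$, we have $f\in F$. Thus entering $e$ gives a degenerate pivot, and $F$ is the set of candidates to leave. If $f$ leaves, we stop.

Suppose that some $g\ne f$ leaves, and let $g'$ be its mate. In the new basis,
$$a_{g'}=\frac1{\alpha_g}\Big(-a_e+\sum_{j\in B-\{g\}}\alpha_ja_j\Big),$$
and the reduced cost of $g'$ is $\bar c_e/\alpha_g<0$. Hence $g'$ is eligible, and its set of candidates is $F-\{g\}$, which still contains $f$. We enter $g'$ and continue in the same way.

The set of candidates shrinks at each pivot, so $f$ eventually leaves. Every other column that left has then been replaced by its mate. All columns of the final basis satisfy $(y-\tau w)a_j=c_j$, which identifies the dual vector. ∎

We call this sequence of pivots a *slide* of $f$ which *inserts* $e$. The proposition also holds for (2) if $x_j<u_j$ for all $j$, since the upper bounds then play no part.

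A slide moves the dual vector along a line. We choose the line, by choosing $f$, and we choose where to stop. The direction depends on which of two mates is basic, and this may have been decided by the leaving rule. The constructions below therefore provide a stopping point in *both* directions.

All the constructions use the same costs. Given positive integers $K$ and $d$, put

$$M=2K+2,\qquad s_\ell=M^{\ell-1},\qquad \Lambda=\{is_\ell:\ i\in\mathbb Z,\ |i|<M,\ 1\le\ell\le d\}.\tag{3}$$

Then $\Lambda=-\Lambda$ and $|\Lambda|\le2dM$, and every member of $\Lambda$ has absolute value less than $M^d$.

## 3. The transshipment problem

Let $G(m,\Lambda)$ be the graph on $m$ vertices which has an edge of cost $\lambda$ from $v$ to $v'$ for each $\lambda\in\Lambda$ and each ordered pair of distinct vertices $v,v'$. Every edge has a mate. We call an edge together with its mate a *link*, and regard a basis as a spanning tree of links.

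In this language, a slide removes a tree link carrying no flow and moves the node numbers of one of the two components relative to the other. The movement is nonzero, and its direction is given to us. We may stop whenever the node numbers of two vertices in different components differ by a member of $\Lambda$, and insert the corresponding link. All other links of the tree are retained.

**Theorem 1.** *Let $K,d\ge1$ and $m=2^{d+1}$. There is an instance of* (1) *on $G(m,\Lambda)$, with a nondegenerate initial basis, and an entering rule which makes at least $K^{d-1}$ consecutive degenerate pivots against every leaving rule. The same holds for* (2) *with all capacities equal to $2$.*

*In particular, for $K=m$ there are $O(m^3\log m)$ edges, the costs are integers of $O(\log^2m)$ bits, and there are at least $m^{\log_2m-2}$ consecutive degenerate pivots.*

**Definition 1.** A *cluster* is a nonempty set of vertices which induces a subtree of the current basis, carries no flow on this subtree, and has equal node numbers. Their common value is its *level*. A set $X$ is *split with gap* $\gamma>0$ if it induces a subtree carrying no flow and is the union of two clusters whose levels differ by $\gamma$.

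A slide is *inside* $X$ if the removed and inserted links have all their ends in $X$. If $X$ induces a subtree, it still does after such a slide.

**Lemma 1.** *Let $1\le\ell\le d$, and let $X$ be a cluster with $|X|\ge2^\ell$. Whatever the leaving rule does, we can make at least $K^{\ell-1}$ slides inside $X$, after which $X$ is split with gap less than $s_{\ell+1}$.*

**Proof.** We use induction on $\ell$, and write $s=s_\ell$. First slide any tree link of $X$ through the distance $s$, inserting a link with the same ends. This is possible in either direction, and it leaves $X$ split with gap $s$. For $\ell=1$ we are done.

For $\ell\ge2$ we perform $K$ rounds. At the start of a round, $X$ is split into clusters $P$ and $Q$, with $|P|\ge|Q|$. The gap $\gamma$ is a multiple of $s$ with $s\le\gamma\le Ks$. A round has three steps.

(i) Since $|P|\ge2^{\ell-1}$, we may apply the induction hypothesis to $P$. This takes at least $K^{\ell-2}$ slides, and splits $P$ into clusters $P'$ and $P''$ with gap $\gamma'$, where $0<\gamma'<s$. The links in $Q$ and the link from $Q$ to $P$ are retained. Let $P'$ be the cluster which meets the latter link. The levels of $P'$ and $Q$ differ by $\gamma$. Since $\gamma'<\gamma$, the three levels are distinct, and the middle one belongs to $P'$ or $P''$.

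(ii) If $P''$ is in the middle, go to (iii). Otherwise the levels of $Q$ and $P''$ differ by $\gamma+\gamma'$, which lies strictly between $\gamma$ and $\gamma+s$. Slide the link joining $P'$ and $Q$ until this difference is $\gamma$ or $\gamma+s$, according to the direction, and insert a link joining $Q$ and $P''$. The movement is less than $s\le\gamma$, so $P'$ remains strictly in the middle.

(iii) The two outer clusters are now joined by a tree link, and their levels differ by $\gamma$ or $\gamma+s$. The middle cluster is attached to the rest of $X$ only by the link joining $P'$ and $P''$. Slide this link. In either direction, the middle cluster reaches the level of one of the outer clusters. Stop there, and insert a link of cost zero between the two, so that they form one cluster.

After the round, $X$ is split with gap $\gamma$ or $\gamma+s$. Thus all $K$ rounds can be performed. The costs needed in (ii) are multiples of $s$ of absolute value at most $(K+1)s$, so they belong to $\Lambda$. The final gap is at most $(K+1)s<s_{\ell+1}$, and there are at least $K\cdot K^{\ell-2}$ slides. ∎

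**Proof of Theorem 1.** Let the vertices be $v_1,\dots,v_m$, and require one unit of flow from $v_1$ to $v_m$. Begin with the directed path $v_1,v_2,\dots,v_m$ of zero-cost edges. Every basic edge has value $1$, so this basis is nondegenerate.

Enter the edge of cost $-1$ from $v_1$ to $v_m$. It takes over the flow, and one edge of the path leaves. The two remaining pieces of the path are clusters, and one of them has at least $2^d$ vertices. Apply Lemma 1 to it with $\ell=d$. Each slide consists of at least one pivot, and all its pivots are degenerate. No flow exceeds $1$, so capacities equal to $2$ change nothing. ∎

The initial solution has only one basis, and this basis is strongly feasible. Hence a preliminary change of basis, such as the conversion in [4, Section 4], cannot help.

For integer costs of absolute value at most $C$, Cunningham's finiteness proof bounds the number of consecutive degenerate pivots by $m^2C$, because $\sum_v\pi_v$ decreases at each of them. In Theorem 1,
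$$C<(4K)^d\le m^2K\cdot K^{d-1}.$$
On these problems, therefore, no leaving rule improves on that bound by more than the polynomial factor $m^4K$.

## 4. The assignment problem

The $k\times k$ assignment problem is the instance of (1) with $k$ sources of unit supply, $k$ sinks of unit demand, and one edge from each source to each sink.

**Theorem 2.** *For infinitely many $k$ there is a $k\times k$ assignment problem, with integer costs of $O(\log^2k)$ bits and a strongly feasible initial basis, on which one entering rule makes $k^{\Omega(\log k)}$ consecutive degenerate pivots against every leaving rule.*

**Proof.** Take $m=K=2^d$, and consider $G(m,\Lambda)$ with $b=0$. For a spanning tree of zero-cost links, the whole vertex set is a cluster. Lemma 1 then gives at least $m^{d-1}$ slides.

We first remove parallel edges. Subdivide each link by a new vertex into two links, its *halves*. One half keeps the original costs and the other has cost zero. The resulting graph $G'$ has $k=O(m^3\log m)$ vertices and at most one edge for each ordered pair.

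Represent a spanning tree of the old graph by taking both halves of each tree link and one half of every other link. The old vertices keep their node numbers. To imitate a slide of $f$, slide either half of $f$. This divides the old vertices into the same two parts, and gives a direction for which Lemma 1 prescribes a link $e$ to insert. Insert the missing half of $e$. It joins the two components, and its reduced cost vanishes exactly when that of $e$ does. Thus all the slides can be carried out in $G'$. We direct the initial tree of $G'$ away from a root $r$.

Now take a source $v^+$ and a sink $v^-$ for each vertex $v$ of $G'$. Represent an edge of $G'$ from $v$ to $z$ by the edge from $v^+$ to $z^-$, with the same cost. All other edges, including the *diagonal* edges from $v^+$ to $v^-$, have cost zero. The initial basis consists of the diagonal edges, with value $1$, and the edges representing the initial tree, with value $0$. The latter are directed away from $r^+$, so the basis is strongly feasible.

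While the diagonal edges are basic, $v^+$ and $v^-$ have equal node numbers. Contracting these edges therefore preserves reduced costs, and takes basic cycles to the corresponding cycles of $G'$. A diagonal edge has value $1$ and cannot tie in a degenerate ratio test. So our degenerate pivots in $G'$ are degenerate pivots of the assignment problem, with exactly the same candidates to leave. Their number is at least $m^{d-1}=k^{\Omega(\log k)}$. ∎

## 5. General linear programs

In Lemma 1 each level of the recursion may lose half of the vertices. If columns may also have two entries of the same sign, each level loses only one row.

**Theorem 3.** *Let $m,K\ge1$. There is an instance of* (1) *with $m$ rows and $n\le16m^3K$ columns, each having at most two nonzero entries, all $\pm1$, with the following property. From a suitable basis, one entering rule makes at least $K^{m-1}$ consecutive degenerate pivots against every leaving rule.*

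*Consequently, for each $\epsilon>0$ and all sufficiently large $m$, there is such an instance, of size polynomial in $m$, on which at least $\binom nm^{1-\epsilon}$ consecutive degenerate pivots are forced.*

The lexicographic leaving rule [6] never repeats a basis, and so allows fewer than $\binom nm$ pivots. Thus the second statement is best possible apart from $\epsilon$.

Take $d=m$ in (3), let $b=0$, and let $\mathbf 1_i$ denote the $i$th unit vector. Each of the $2m^2$ vectors $\pm\mathbf 1_i$ and $\pm\mathbf 1_i\pm\mathbf 1_j$, $i<j$, occurs as a column once with each cost in $\Lambda$. Every column has a mate, and $n\le4m^3M\le16m^3K$. Call a basis *diagonal* if each of its columns has a single nonzero entry.

**Lemma 2.** *Suppose that the basis is diagonal and that $y$ vanishes on a set $X$ of $\ell\ge1$ rows. Whatever the leaving rule does, we can make at least $K^{\ell-1}$ slides and reach a diagonal basis with the following properties. The vector $y$ is unchanged outside $X$, exactly one of its components in $X$ is nonzero, and that component has absolute value less than $s_{\ell+1}$.*

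**Proof.** We use induction on $\ell$, and write $s=s_\ell$. Slide the basic column of some row $i\in X$ until $|y_i|=s$, inserting another column with its only entry in that row. This settles $\ell=1$.

For $\ell\ge2$ we perform $K$ rounds. At the start of a round the basis is diagonal, $y_i$ is the only nonzero component in $X$, and $\gamma=|y_i|$ is a positive multiple of $s$.

(i) Apply the induction hypothesis to $X-\{i\}$. This produces a row $j$ with $0<|y_j|<s$. Let $\sigma_i,\sigma_j$ be the signs of $y_i,y_j$.

(ii) Slide the basic column of row $j$. If $|y_j|$ decreases, stop at $y_j=0$, insert $\mathbf 1_j$ with cost zero, and end the round. Otherwise stop at $|y_j|=s$, and insert $\sigma_i\mathbf 1_i+\sigma_j\mathbf 1_j$ with cost $\gamma+s$.

(iii) Slide the basic column whose only entry is in row $i$. The pair $(y_i,y_j)$ moves on the line
$$\sigma_iy_i+\sigma_jy_j=\gamma+s.$$
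Both terms on the left are initially positive, so in either direction one of them reaches zero. Stop there, and insert the zero-cost unit column of its row.

(iv) Slide the basic column with two entries. Only the remaining nonzero component in $X$ moves. Stop when its absolute value is $\gamma$ or $\gamma+2s$, and insert the corresponding unit column.

Each round restores the initial conditions, possibly for a different row $i$, and increases $\gamma$ by at most $2s$. Hence the costs needed in (ii)–(iv) are multiples of $s$ of absolute value at most $(2K+1)s<s_{\ell+1}$. The same bound holds for the final nonzero component. The $K$ uses of (i) give at least $K^{\ell-1}$ slides. ∎

**Proof of Theorem 3.** Start from the zero-cost unit columns, and apply Lemma 2 to the set of all rows. For the second statement take $K=m^p$, where $p$ is a fixed integer with $p/(p+3)>1-\epsilon$. The costs have $O(m\log m)$ bits, and
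$$K^{m-1}=m^{p(m-1)},\qquad \binom nm\le(16m^{p+3})^m.$$
The assertion follows for large $m$. ∎

Adding the bounds $x_j\le1$ gives a bounded problem with the same pivots.

## 6. The minimum cost flow problem with regular pricing

We return to graphs. In this section $b$ and $u$ are integral, $u$ is positive, and an optimal solution exists. Problem (1) is included by taking $u=\infty$.

Recall from [4] that a feasible basis is *strongly feasible* if its tree edges of value zero point away from $r$ and its saturated tree edges point toward $r$. By integrality, one further unit can then be sent along the tree from $r$ to any vertex. We start from such a basis and use Cunningham's leaving rule. We need the following results of [4, Sections 3 and 7].

(a) For any entering rule, all bases are strongly feasible, and the method terminates.

(b) When $e$ enters and a tree edge leaves, the vertices which that edge separates from $r$ have their node numbers changed by a common amount $\pm\bar c_e$. No other node numbers change. If the pivot is degenerate, the change is a decrease.

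The *violation* $p_j$ of edge $j$ is $|\bar c_j|$ if $j$ is eligible, and zero otherwise.

**Definition 2.** Let $q\ge1$. A nonempty sequence of consecutive iterations is a *$q$-pass* if every edge $j$ satisfies one of the following conditions.

- At the start of one of these iterations, $p_j=0$.
- Edge $j$ is charged to one of these iterations, at the start of which $p_j$ is at most the violation of the entering edge.

No iteration may be charged with more than $q$ edges.

This extends the notion of a stage, used in [5] to count degenerate pivots. Let $W\ge1$ bound the total flow on the edges incident with any one vertex, over all basic feasible solutions. For an assignment problem, $W=1$. Put $L=n\log(mW)$. If the costs are integers of absolute value at most $C\ge1$, put instead
$$L=\min\{n\log(mW),\ \log(mWC)\}.$$

**Theorem 4.** *Under the assumptions of this section, a run with any entering rule contains $O(mWL\min\{q,m\})$ pairwise disjoint $q$-passes.*

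As in [12, 14], the proof combines geometric decrease with a comparison against optimal reduced costs. The new difficulty is that a large violation may disappear before its edge is examined. The next lemma allows us to count this as progress too. For the current basic solution $x$, put
$$z_v=cx+\pi_v\qquad(v\in V).$$

**Lemma 3.** *No pivot increases any $z_v$. A pivot in which $e$ enters decreases $\sum_vz_v$ by at least $p_e$.*

**Proof.** For a degenerate pivot this follows from (b). Otherwise the step length is at least $1$, so $cx$ falls by at least $p_e$. No node number rises by more than $p_e$, and $\pi_r$ is unchanged. ∎

**Proof of Theorem 4.** Fix a strongly feasible optimal basis, with solution $x^*$, reduced costs $c^*$ and values $z^*_v$. Put
$$g_v=z_v-z_v^*,\qquad \Phi=\sum_vg_v.$$
Let $x^v$ be obtained from $x$ by sending one unit from $r$ to $v$ in the current tree. Define $x^{*v}$ in the same way from the optimal basis. Both vectors satisfy the bounds, their costs are $z_v$ and $z^*_v$, and their difference is a circulation. The signs of the optimal reduced costs therefore give

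$$g_v=c^*(x^v-x^{*v})=\sum_j|c_j^*|\,|x_j^v-x_j^{*v}|.\tag{4}$$

The vector $x^v-x^{*v}$ is integral, and its absolute components sum to at most $m(W+2)\le3mW$. Hence $\Phi\ge0$. If $\Phi>0$, choose $j$ with $|c_j^*|$ largest among the edges contributing to (4) for some $v$. Then

$$|c^*_j|\le\Phi\le3m^2W|c^*_j|.\tag{5}$$

Now consider a $q$-pass, and let $q'=\min\{q,m\}$. The symbols $x,\bar c,p,g,\Phi$ will refer to its start. Let $\Delta_i\ge0$ be the decrease of $z_i$ during the pass, and let $\Delta=\sum_i\Delta_i$.

Fix $v$, and put $\xi_j=|x_j^{*v}-x_j|$. The $\xi_j$ at any one vertex sum to at most $2W+2\le4W$, and so all of them sum to at most $2mW$. Since $x^{*v}-x$ sends one unit from $r$ to $v$,

$$g_v=-\bar c\,(x^{*v}-x)\le\sum_j\xi_jp_j.\tag{6}$$

For each $j$ with $p_j>0$, take the iteration supplied by Definition 2, or the first iteration of the pass at which $j$ enters if that is earlier. Let $p'_j$ be the violation of $j$ at the start of this iteration. Until then $j$ stays at the same bound. At all times
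$$\bar c_j=c_j+z_{t(j)}-z_{h(j)},$$
so Lemma 3 gives
$$p_j\le p'_j+\Delta_{t(j)}+\Delta_{h(j)}.$$

The last two terms contribute at most $4W\Delta$ to (6). An iteration is taken for at most $q+1$ edges with $p'_j>0$. Their weights $\xi_j$ sum to at most
$$\min\{4W(q+1),\,2mW\}\le8Wq',$$
and each of their values $p'_j$ is at most the violation of the entering edge. By Lemma 3 the entering violations sum to at most $\Delta$ over the pass. Thus the terms $p'_j$ contribute at most $8Wq'\Delta$.

It follows that $g_v\le12Wq'\Delta$. Summing over $v$, we find that the pass multiplies $\Phi$ by at most

$$1-\frac1{12mWq'}.\tag{7}$$

By Lemma 3, $\Phi$ decreases at every pivot, so it is positive at the start of every pass. It then lies in one of the at most $n$ intervals (5). By (7), only $O(mWq'\log(mW))$ disjoint passes can start in any one of these intervals. This proves the bound with $L=n\log(mW)$.

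For integer costs, $\Phi$ is an integer and $|c_j^*|\le mC$. Hence $1\le\Phi\le3m^3WC$ at the start of every pass, and (7) gives the other bound. ∎

*Block search* divides the edges into $\lceil n/q\rceil$ blocks of size at most $q\le n$ and inspects the blocks cyclically. When a block contains an eligible edge, its most violated edge enters, and the search resumes at the next block. The case $q=1$ is the round-robin rule. *Zadeh's rule* takes an eligible edge which has entered least often, with ties broken arbitrarily.

**Theorem 5.** *Under the assumptions of this section, the round-robin rule, block search and Zadeh's rule each terminate in $O(mnWL)$ pivots. In particular, an assignment problem with $m$ vertices and $n$ edges is solved in $O(mn^2\log m)$ pivots, and in $O(mn\log(mC))$ pivots if its costs are integers of absolute value at most $C$.*

**Proof.** In block search, any $\lceil n/q\rceil$ consecutive iterations inspect every block. They form a $q$-pass, and Theorem 4 applies.

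For Zadeh's rule we use a counting argument in the spirit of Fathi and Tovey [9]. Let $I_\ell$ be the first iteration at which some edge enters for the $\ell$th time. Every edge eligible at the start of $I_\ell$ has entered exactly $\ell-1$ times. So an edge which is eligible at the starts of both $I_\ell$ and $I_{\ell+1}$ enters in between, and can be charged to its own entry.

Hence the iterations from $I_\ell$ to $I_{\ell+1}$ form a $1$-pass. For odd $\ell$ these passes are disjoint. By Theorem 4, no edge enters more than $O(mWL)$ times. ∎

Theorems 2 and 5 apply to the same problems. With unrestricted entering choices, no leaving rule bounds even the degenerate pivots at a single assignment by a polynomial. With regular pricing, the leaving rule of [4] gives a strongly polynomial algorithm.

The constructions of Sections 3 and 4 use directed cycles of negative cost, which the entering rule avoids closing. They give no lower bound for stalling at an optimal solution, or for shortest path problems without negative cycles.
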